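# A Short Proof of the Wiretap Secret Key Capacity of Tree-PIN with Independent Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider secret key agreement among terminals placed at the nodes of a tree. Each edge carries IID samples of a finite-alphabet triple, with one variable for each endpoint and one for the eavesdropper. Different edges are independent, and on each edge the eavesdropper's variable is a degraded version of one endpoint's variable. Poostindouz and Safavi-Naini proved that the key capacity for any set of two or more terminals is the smallest conditional mutual information on the subtree joining them. We give a short, self-contained proof. The converse is a change of measure followed by the Cauchy–Schwarz inequality. Achievability follows from one first-moment estimate for a random map, which gives both reliability and secrecy. No coding theorem is quoted, not even the two-party case.

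## I. Introduction

In multiterminal secret key agreement (SKA), terminals $\mathcal M=\{1,\dots,m\}$ observe correlated samples and talk over a public channel, so that the terminals in a subset $\mathcal A$ end up with a common key. The eavesdropper, Eve, hears the discussion and holds side information $Z$. The largest number of key bits per sample that can be hidden from her is the *wiretap secret key (WSK) capacity*. No general formula for it is known. Poostindouz and Safavi-Naini [1, Theorem 3] determined it for pairwise independent networks on trees (Tree-PIN) with independent leakage. This paper reproves their theorem from first principles.

### A. Related Works

**Capacity results.** Maurer [2] and Ahlswede and Csiszár [3] showed that the two-party capacity is at most $I(X_1;X_2|Z)$, with equality under the Markov relation $X_1-X_2-Z$. Csiszár and Narayan [4] expressed the multiterminal private key capacity, where $Z$ is public, through a linear program. The converse in [1] uses that theorem and analyzes the program. The direct part in [1] quotes the two-party theorem on each edge and spreads one key along the tree by XORs. Such propagation is well known [4]–[6]; see [7] for a recent account. Trees with a linear wiretapper, a different model, are treated in [8].

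**Converse techniques.** Tyagi and Watanabe [9] bound the key length by testing the source against one in which the terminals are independent given $Z$. The finite-length section of [1] applies their bound to a cut edge, and we use the same comparison source. Converses based on the overlap with an ideal key are familiar in quantum information [10], [11]. Ours is an elementary classical argument of that kind.

**Random binning.** Taking the public message and the key from one random binning is standard [3], [12]. The use of Jensen's inequality in place of an analysis of error events is due to Yassaee, Aref and Gohari [13], and its combination with fidelity to Yassaee [14]. Lemma 4 is an instance of their method.

### B. Our Contributions

**Main result.** We prove the theorem of [1] for every tree, every $\mathcal A$ with $|\mathcal A|\ge2$, and either direction of the Markov relation on each edge. The converse allows any finite number of rounds and private randomness. The protocol is deterministic and has two rounds. It is the protocol of [1] with a specific code on the edges, so the contribution is the proof.

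**What is simplified.** One can shorten [1] by merging the terminals on each side of an edge and quoting the two-party theorem in both directions. But that theorem is the case $m=2$ of the statement, and it contains all the analytic work. Table I lists what each route needs. Beyond elementary probability, our proof uses only the inequalities of Cauchy–Schwarz, Jensen and Chebyshev.

*Table I. Ingredients of the three routes.*

| Step | Proof in [1] | Two-party reduction, written out | This paper |
|---|---|---|---|
| Converse | Private key capacity theorem and its linear program | Monotonicity of mutual information, Fano's inequality and continuity of entropy; or the testing bound of [9] | Change of measure and Cauchy–Schwarz |
| Edge keys | Two-party theorem, quoted | Slepian–Wolf coding and privacy amplification | One first-moment estimate |
| Group secrecy | Inversion of the messages and a chain of distance estimates | One-time pads and composition | A shift symmetry |

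### C. Organization

Section II fixes the model. Section III states the theorem and gives the protocol, and Section IV concludes. The three appendices contain the complete proof.

## II. Multiterminal Source Model for SKA

Alphabets are finite and logarithms are to base 2. The source consists of $n$ IID copies of $(X_1,\dots,X_m,Z)$, whose law is public. Terminal $j$ observes $X_j^n$ and Eve observes $Z^n$. Terminals may also have private coins, independent of one another and of the source. A terminal's samples and coins are its *data*. Our protocol uses no coins, so the theorem holds whether or not they are allowed.

The discussion has finitely many rounds, and their number may depend on $n$. Each message is a function of the sender's data and the earlier messages. We write $\mathbf F$ for the transcript and $T=(\mathbf F,Z^n)$ for Eve's view. Each $j\in\mathcal A$ computes an output $K_j\in\mathcal K$ from its data and $\mathbf F$.

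**Definition 1.** A random variable $K\in\mathcal K$ is an $(\epsilon,\sigma)$*-secret key* (SK) for $\mathcal A$ if

$$\Pr\{K_j\ne K\}\le\epsilon\quad\text{for all }j\in\mathcal A,\qquad \mathbf{SD}\big((K,T),(U,T)\big)\le\sigma .$$

Here $\mathbf{SD}$ is statistical distance, and $U$ is uniform on $\mathcal K$ and independent of $T$.

**Definition 2.** The *WSK capacity* $C_{WSK}^{\mathcal A}$ is the supremum of $\liminf_n\frac1n\log|\mathcal K|$ over all sequences of $(\epsilon_n,\sigma_n)$-SKs with $\epsilon_n,\sigma_n\to0$.

## III. WSK Capacity of Tree-PIN

**Definition 3** ([1]). Let $G=(\mathcal M,\mathcal E)$ be a tree. A *wiretapped Tree-PIN with independent leakage* assigns to each edge $e_{ij}$ a triple $(V_{ij},V_{ji},Z_{ij})$ such that:

- the triples of different edges are mutually independent;
- on each edge, $V_{ij}-V_{ji}-Z_{ij}$ or $V_{ji}-V_{ij}-Z_{ij}$ is a Markov chain.

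Terminal $i$ holds $X_i=(V_{ij}:e_{ij}\in\mathcal E)$, and $Z$ is the collection of all the $Z_{ij}$.

We rename the triple of an edge $e=e_{ij}$ as $(V_e,W_e,Z_e)$, ordered so that $V_e-W_e-Z_e$. Then

$$R_e:=I(V_{ij};V_{ji}|Z_{ij})=H(V_e|Z_e)-H(V_e|W_e).\tag{1}$$

Let $G_{\mathcal A}$ be the smallest subtree containing $\mathcal A$, and let $\mathcal E_{\mathcal A}$ be its edge set.

**Theorem 1** ([1, Theorem 3]). *For every wiretapped Tree-PIN with independent leakage and every $\mathcal A\subseteq\mathcal M$ with $|\mathcal A|\ge2$,*

$$C_{WSK}^{\mathcal A}=C:=\min_{e\in\mathcal E_{\mathcal A}}R_e ,$$

*and this rate is attained.*

*Proof.* Combine the following two lemmas, both stated under the hypotheses of the theorem. ∎

**Lemma 2** (The converse). *Every sequence of $(\epsilon_n,\sigma_n)$-SKs for $\mathcal A$ with $\limsup_n(2\epsilon_n+\sigma_n)<1$ satisfies $\log|\mathcal K|\le nC+n^{2/3}+O(1)$.*

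**Lemma 3** (The achievability). *There are deterministic protocols with at most two rounds that produce $(\epsilon_n,\sigma_n)$-SKs for $\mathcal A$ with $\epsilon_n,\sigma_n\to0$ and $\frac1n\log|\mathcal K|\to C$.*

### A. Outline of the Converse and Achievability

**The converse.** Make the two ends of a weakest edge independent given Eve's variable. The outputs on opposite sides of that edge are then independent given her view, whatever the protocol. The square-root overlap of two independent outputs with a shared uniform key is at most $|\mathcal K|^{-1/2}$. Returning to the true source multiplies probabilities by about $2^{nC}$, so a large overlap forces $|\mathcal K|\lesssim2^{nC}$. Appendix B gives the proof.

**The achievability.** Fix an edge $e_0\in\mathcal E_{\mathcal A}$. For each $e\in\mathcal E_{\mathcal A}$, take two maps $g_e$ and $h_e$ on the alphabet of $V_e^n$, with values in $\{0,1\}^{r_e}$ and $\{0,1\}^{\ell}$ respectively.

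> **Protocol 1: SKA for Tree-PIN**
>
> 1. For each $e\in\mathcal E_{\mathcal A}$, the holder of $V_e^n$ broadcasts $F_e=g_e(V_e^n)$ and labels $e$ with $S_e=h_e(V_e^n)$. The other endpoint finds a most likely value $\hat V_e^n$ of $V_e^n$ given $(F_e,W_e^n)$, and labels $e$ with $h_e(\hat V_e^n)$.
> 2. For each pair of its edges in $\mathcal E_{\mathcal A}$, each terminal broadcasts the XOR of its two labels.
> 3. Each $j\in\mathcal A$ follows a fixed chain of adjacent edges of $G_{\mathcal A}$, from one of its own edges to $e_0$. It outputs the XOR of its label on the first edge and the broadcasts for the consecutive pairs in the chain.
>
> The key is $K=S_{e_0}$.

Appendix C chooses the maps so that the estimates are right with high probability, while the pairs $(F_e,S_e)$ are nearly uniform given $Z^n$. The following example shows why the second round is then harmless.

**Example 1.** Let $G$ be a star with center 4 and leaves $\mathcal A=\{1,2,3\}$, and let the edge labels $S_1,S_2,S_3$ be independent and uniform. The center announces their pairwise XORs, so every leaf learns $S_1$. Adding one string $s$ to all three labels changes neither their law nor the announcements, but it turns $S_1$ into $S_1\oplus s$. Hence all values of $S_1$ remain equally likely.

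## IV. Conclusion

We proved the WSK capacity formula for Tree-PIN with independent leakage, including its two-party case, by bounding a square-root overlap from above and from below. The Markov relations are used only through (1), in the direct part. The tree is used only in two facts: deleting an edge of $G_{\mathcal A}$ separates $\mathcal A$, and $G_{\mathcal A}$ is connected.

## Appendix A. Statistical Distance and Affinity

For probability distributions $P$ and $Q$,

$$\mathbf{SD}(P,Q)=\tfrac12\sum|P-Q|=\sum(P-Q)^+ .$$

This distance does not increase when a map is applied, and $\mathbf{SD}(X,Y)\le\Pr\{X\ne Y\}$.

The *affinity* (Bhattacharyya coefficient) is $\mathbf B(P,Q)=\sum\sqrt{PQ}$. It is multiplicative on product distributions, and

$$\mathbf B\le1,\qquad \mathbf{SD}\le\sqrt{1-\mathbf B^2}.\tag{2}$$

Both bounds are Cauchy–Schwarz. For the second,

$$2\,\mathbf{SD}=\sum|\sqrt P-\sqrt Q|\,(\sqrt P+\sqrt Q)\le\sqrt{(2-2\mathbf B)(2+2\mathbf B)} .$$

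From now on $\gamma=n^{2/3}$. By Chebyshev's inequality, a sum of $n$ IID copies of a fixed bounded variable lies within $\gamma$ of its mean with probability tending to 1.

## Appendix B. Proof of Upper Bound Lemma 2

Choose $e\in\mathcal E_{\mathcal A}$ with $R_e=C$. Deleting $e$ splits $G$ into two sides. By minimality of $G_{\mathcal A}$, there are terminals $a,b\in\mathcal A$ on opposite sides.

Let $P$ be the true law. Let $Q$ be the law obtained by running the same protocol when the samples on $e$ are drawn from $P_{Z_e}P_{V_e|Z_e}P_{W_e|Z_e}$ instead. On the samples and coins, the likelihood ratio of $P$ to $Q$ is

$$\Lambda=\frac{P(V_e^n,W_e^n|Z_e^n)}{P(V_e^n|Z_e^n)\,P(W_e^n|Z_e^n)} .$$

Under $P$, $\log\Lambda$ is a sum of $n$ IID bounded terms of mean $C$. So for $L=2^{nC+\gamma}$ we have $P(\Lambda>L)\to0$.

Under $Q$, the data of the two sides are independent given $Z^n$, since every edge other than $e$ lies within one side. The event $\mathbf F=f$ says that each message in $f$ is the one its sender computes from its own data and the earlier messages in $f$. It is therefore the intersection of an event about one side and an event about the other, and conditioning on it preserves independence. Hence $K_a$ and $K_b$ are independent given $T$ under $Q$.

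For $k\in\mathcal K$ and $t$ with $P_T(t)>0$, put

$$\mu(k,t)=P(K=K_a=K_b=k,\ T=t,\ \Lambda\le L),\qquad \nu(k,t)=\frac{P_T(t)}{|\mathcal K|}.$$

Dropping the condition on $K$ and changing measure gives

$$\mu(k,t)\le L\,Q_T(t)\,Q_{K_a|T}(k|t)\,Q_{K_b|T}(k|t).$$

Using $\mathbf B\le1$, first for the sum over $k$ and then for the sum over $t$,

$$\sum_{k,t}\sqrt{\mu\nu}\le\sqrt{\frac L{|\mathcal K|}}\,\sum_t\sqrt{P_T(t)Q_T(t)}\,\sum_k\sqrt{Q_{K_a|T}(k|t)\,Q_{K_b|T}(k|t)}\le\sqrt{\frac L{|\mathcal K|}} .$$

Since $\mu\le P_{KT}$, secrecy gives $\sum(\mu-\nu)^+\le\sigma_n$. Reliability and the pointwise bound $\mu\le(\mu-\nu)^++\sqrt{\mu\nu}$ now yield

$$1-2\epsilon_n-P(\Lambda>L)\ \le\ \sum_{k,t}\mu\ \le\ \sigma_n+\sqrt{\frac L{|\mathcal K|}} .$$

Thus $L/|\mathcal K|$ is bounded away from 0 for large $n$, that is, $\log|\mathcal K|\le nC+\gamma+O(1)$. ∎

## Appendix C. Proof of Lower Bound Lemma 3

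Let $(V,Y)$ be finite random variables, and let $f$ map the alphabet of $V$ to a set of size $J$. Define two numbers in $[0,1]$:

- $\mathrm{dec}(f|Y)$ is the probability that a most likely value of $V$ given $(f(V),Y)$ is correct;
- $\mathrm{aff}(f|Y)=\mathbf B\big(P_{f(V)Y},\ \mathrm{Unif}\times P_Y\big)$.

**Lemma 4.** *Let $p=P_{V|Y}(V|Y)$, and let $f$ be chosen uniformly among all such maps, independently of $(V,Y)$. Then*

$$\mathbb E\,\mathrm{dec}(f|Y)\ge\mathbb E\,\frac{Jp}{1+Jp},\qquad \mathbb E\,\mathrm{aff}(f|Y)\ge\mathbb E\,\frac1{\sqrt{1+Jp}} .$$

*Proof.* Let $\rho=\sum_vP_{V|Y}(v|Y)\,\mathbf 1\{f(v)=f(V)\}$ be the conditional probability of the bin that contains $V$.

First fix $f$. The true value of $V$ has posterior probability $p/\rho$, and $\mathrm{dec}(f|Y)$ is the mean of the largest posterior probability. So $\mathrm{dec}(f|Y)\ge\mathbb E[p/\rho]$. The definition of $\mathbf B$ gives $\mathrm{aff}(f|Y)=\mathbb E[(J\rho)^{-1/2}]$.

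Now fix $(V,Y)$ and average over $f$. Each $v\ne V$ falls in the bin of $V$ with probability $1/J$, so

$$\mathbb E_f\,\rho\le p+1/J .$$

Both $1/\rho$ and $1/\sqrt\rho$ are convex and decreasing in $\rho$, so Jensen's inequality gives both claims. ∎

*Proof of Lemma 3.* If $C=0$, a constant key suffices. Assume that $C>0$ and that $n$ is large.

**Key rate and choice of maps.** In Protocol 1 take

$$\ell=\lfloor nC-4\gamma\rfloor,\qquad r_e=\lceil nH(V_e|W_e)+2\gamma\rceil .$$

Then $\ell/n\to C$, and (1) gives $r_e+\ell\le nH(V_e|Z_e)-2\gamma+1$ for each $e\in\mathcal E_{\mathcal A}$. By Chebyshev's inequality, with probability tending to 1,

$$2^{r_e}P(V_e^n|W_e^n)\ge2^{\gamma},\qquad 2^{r_e+\ell}P(V_e^n|Z_e^n)\le2^{1-\gamma}.$$

Choose $f_e=(g_e,h_e)$ uniformly at random. Apply Lemma 4 with $V=V_e^n$, once to $g_e$ with $Y=W_e^n$ and once to $f_e$ with $Y=Z_e^n$. It shows that the mean of $\mathrm{dec}(g_e|W_e^n)+\mathrm{aff}(f_e|Z_e^n)$ tends to 2. We can therefore fix maps for which

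$$\mathrm{dec}(g_e|W_e^n)\to1,\qquad \mathrm{aff}(f_e|Z_e^n)\to1\qquad(e\in\mathcal E_{\mathcal A}).\tag{3}$$

With a fixed rule for ties, the protocol is deterministic.

**Reliability.** Let $\epsilon_n$ be the probability that some estimate $\hat V_e^n$ is wrong. By (3), $\epsilon_n\to0$. When all estimates are right, both endpoints of each edge $e$ hold $S_e$. The XORs in step 3 then telescope, and every output equals $S_{e_0}=K$.

**Secrecy.** Let $\Phi$ send $\big((F_e,S_e)_{e\in\mathcal E_{\mathcal A}},Z^n\big)$ to the key $S_{e_0}$ and the view

$$\big((F_e)_e,\ (S_e\oplus S_{e'})_{e,e'\text{ adjacent}},\ Z^n\big).$$

The real pair $(K,T)$ equals this value of $\Phi$ except with probability at most $\epsilon_n$.

Let $(K^*,T^*)$ be the value of $\Phi$ on an ideal input, in which all the $F_e$ and $S_e$ are uniform and independent of one another and of $Z^n$. The real and ideal inputs both factor over the edges. Their affinity is therefore $\prod_{e\in\mathcal E_{\mathcal A}}\mathrm{aff}(f_e|Z_e^n)$, as each edge outside $\mathcal E_{\mathcal A}$ contributes a factor 1. By (2) and (3),

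$$\delta_n:=\mathbf{SD}\big((K,T),(K^*,T^*)\big)\le\epsilon_n+\sqrt{1-\prod_{e\in\mathcal E_{\mathcal A}}\mathrm{aff}(f_e|Z_e^n)^2}\ \longrightarrow\ 0 .$$

In the ideal input, add a fixed string $s$ to every $S_e$. This preserves the law of the input and the value of $T^*$, and it replaces $K^*$ by $K^*\oplus s$. Since $s$ is arbitrary, $K^*$ is uniform and independent of $T^*$. The triangle inequality gives

$$\mathbf{SD}\big((K,T),(U,T)\big)\le\delta_n+\mathbf{SD}(T^*,T)\le2\delta_n .$$

So $K$ is an $(\epsilon_n,2\delta_n)$-SK of length $\ell$. ∎
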